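# A Short Proof of Prediction Consistency of FIRST, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Ghosal (2015) stated that the forward iterative regression and shrinkage technique (FIRST) is prediction consistent in high dimensional linear regression. Their theorem cannot be proved as printed, because it is false: its hypotheses allow the procedure to stop before fitting anything. We give a short, self-contained proof under one additional condition, which is automatic when the coefficients have bounded $\ell_1$-norm and is sharp in general. The proof uses one monotone quantity and never counts iterations. It also covers a wider range of tuning parameters, and it yields the printed assertion for every sequence of models for which that assertion is true.

**Keywords:** Forward selection; Greedy algorithm; High dimension; Prediction consistency; Soft thresholding; Stopping rule

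## 1 Introduction and Main Results

When a linear model has more predictors than observations, a sparse fit is usually sought either by penalization, as in the LASSO [Tibshirani (1996)], or by greedily updating one coefficient at a time. The FIRST procedure of Hwang *et al.* (2009) does both. Each of its greedy updates is a one-dimensional LASSO fit, and it halts when the best update gains too little.

Consistency of unpenalized greedy fitting, run for a suitable number of steps, is treated by Bühlmann (2006), Bühlmann and van de Geer (2011) and Sancetta (2016). These works build on the noiseless analysis of DeVore and Temlyakov (1996) and Temlyakov (2000). Kozbur (2017) studies stopping by a threshold on the gain, for forward regression with refitting under sparse eigenvalue conditions. For FIRST itself, the only consistency argument we know is that of Luo and Ghosal (2015). It bounds the error after $m$ steps, using three lemmas of Bühlmann and van de Geer (2011), and then bounds the stopping time from both sides. Here we read the error directly from the stopping rule.

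Let $Y=X\beta^0+\varepsilon$, where $X$ is a deterministic $n\times p$ matrix with columns $\psi_1,\dots,\psi_p$. The errors are i.i.d. and subgaussian with mean zero, so that $Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for some fixed $\sigma>0$ and all $t$. Both $X$ and $\beta^0$ may depend on $n$, with $p\to\infty$ and $\delta_n:=\sqrt{(\log p)/n}\to0$. Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. An estimator $\hat\beta$ is *prediction consistent* if $\|X(\hat\beta-\beta^0)\|_n^2\to0$ in probability. The model assumptions of Luo and Ghosal (2015) are

$$\sum_{i=1}^nX_{ij}=0,\qquad \|\psi_j\|_n=1\qquad(j=1,\dots,p),\tag{1}$$

$$\|\beta^0\|_1=o(1/\delta_n),\tag{2}$$

$$\|X\beta^0\|_n^2\le C<\infty.\tag{3}$$

Given $\lambda\ge0$ and $\eta>0$, FIRST starts from $\hat\beta^{(0)}=0$ and does the following for $k=0,1,\dots$.

(i) Form the residual $r_k=Y-X\hat\beta^{(k)}$, the correlations $z_j=\langle r_k,\psi_j\rangle_n$, and their soft-thresholded values $t_j=\operatorname{sgn}(z_j)(|z_j|-\lambda/2)_+$.

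(ii) Choose any $j$ maximizing the gain $\|r_k\|_n^2-\|r_k-t_j\psi_j\|_n^2$.

(iii) If this gain is less than $\eta$, set $m=k$ and return $\hat\beta=\hat\beta^{(m)}$. Otherwise add $t_j$ to coordinate $j$ of $\hat\beta^{(k)}$ to obtain $\hat\beta^{(k+1)}$.

The procedure terminates because the loss is nonnegative. Sums are scaled by $1/n$ here, as in the proof of Luo and Ghosal (2015). The unscaled stopping rule is discussed in Remark 2.

Theorem 1 of that paper asserts that FIRST is prediction consistent under (1)–(3) whenever

$$\lambda_n=O(\delta_n),\qquad \delta_n=o(\eta_n),\qquad \eta_n\to0.\tag{4}$$

What is missing from (4) is an upper bound on $\eta_n$ in terms of the signal. Put

$$\tau=\tau_n=\sqrt{\eta_n+\lambda_n^2/4}.$$

Our main result is the following corrected statement.

**Theorem 1.** *Assume (1) and (3). With probability at least $1-2p\exp\{-n\tau_n^2/(50\sigma^2)\}$,*

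$$\|X(\hat\beta-\beta^0)\|_n^2\le\Big(\tfrac65\,C^2\,\tau_n\|\beta^0\|_1\Big)^{1/3}.\tag{5}$$

*In particular, FIRST is prediction consistent if*

$$\delta_n=o(\tau_n)\qquad\text{and}\qquad\tau_n\|\beta^0\|_1\to0.\tag{6}$$

Under (4) we have $\tau_n\sim\sqrt{\eta_n}$ and $\delta_n=o(\tau_n)$. Theorem 1 therefore gives the printed assertion under the single extra condition $\eta_n\|\beta^0\|_1^2\to0$, and with no extra condition when $\|\beta^0\|_1$ is bounded. Moreover, a sequence $\tau_n$ satisfying (6) exists exactly when (2) holds. Thus only the tuning has to change, and no model satisfying (1)–(3) is lost.

The extra condition cannot be dropped, or even relaxed to a small positive limit.

**Theorem 2.** *Let $p\ge n-1$, let $\lambda_n,\eta_n$ satisfy (4), and let $\gamma>0$. There are models satisfying (1)–(3), with $\tau_n\|\beta^0\|_1\to2\gamma$, for which $P(\hat\beta=0)\to1$ and $\|X(\hat\beta-\beta^0)\|_n^2\to\gamma$ in probability.*

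Finally, we determine the exact scope of the printed assertion.

**Theorem 3.** *Assume (1), (3) and $\delta_n=o(\tau_n)$. FIRST with parameters $(c\lambda_n,c^2\eta_n)$ is prediction consistent for every constant $c>0$ if and only if there are deterministic vectors $\beta_n\in\mathbb R^p$ with*

$$\|X(\beta_n-\beta^0)\|_n\to0\qquad\text{and}\qquad\tau_n\|\beta_n\|_1\to0.\tag{7}$$

Condition (4) is unchanged by this rescaling. Hence, for a given sequence of models, the printed assertion is true precisely when (7) holds for every tuning allowed by (4), and in that case Theorem 3 proves it.

## 2 Proofs of the Results

Two ideas in the first proof are borrowed: the use of Hölder's inequality in (11), and the monotonicity of a power of the error multiplied by an $\ell_1$ bound. Both go back to DeVore and Temlyakov (1996) and Temlyakov (2000), and both appear in Luo and Ghosal (2015). Temlyakov (2023) and Spivak and Temlyakov (2026) use them to obtain noiseless bounds involving a product of two norms, as (10) does.

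All of those arguments also solve a second recursion to obtain decay in the number of steps. The simplification here is that the stopping rule keeps every accepted correlation above the noise level, and also bounds the final correlation. This removes the second recursion, both estimates of the stopping time, and the separate treatment of steps dominated by noise.

**Proof of Theorem 1.** Let $d_k=\max_j|\langle r_k,\psi_j\rangle_n|$. The gain from coordinate $j$ is $2t_jz_j-t_j^2=(z_j^2-\lambda^2/4)_+$, so

$$d_k\ge\tau\quad(k<m),\qquad d_m<\tau.\tag{8}$$

For $k<m$ the chosen coordinate therefore attains $d_k$. The step adds $s_k\phi_k$ to the fit, where $s_k=d_k-\lambda/2\in(0,d_k]$ and $\phi_k=\pm\psi_j$ satisfies $\langle r_k,\phi_k\rangle_n=d_k$.

We claim that every vector $\beta$ with

$$\max_j|\langle Y-X\beta,\psi_j\rangle_n|\le\tau/5\tag{9}$$

satisfies the deterministic inequality

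$$\|X(\hat\beta-\beta)\|_n^6\le\tfrac65\,\tau\,\|X\beta\|_n^4\,\|\beta\|_1.\tag{10}$$

Put $u_k=X(\beta-\hat\beta^{(k)})$, $a_k=\|u_k\|_n^2$ and $b_k=\|\beta-\hat\beta^{(k)}\|_1$. By (9), $\langle u_k,\psi_j\rangle_n$ and $\langle r_k,\psi_j\rangle_n$ differ by at most $\tau/5$. Hence, for $k\le m$,

$$a_k=\sum_j(\beta_j-\hat\beta^{(k)}_j)\langle u_k,\psi_j\rangle_n\le(d_k+\tau/5)\,b_k.\tag{11}$$

For $k<m$, using first $s_k\le d_k$ and then $d_k\ge\tau$,

$$a_k-a_{k+1}=2s_k\langle u_k,\phi_k\rangle_n-s_k^2\ \ge\ s_k(d_k-2\tau/5)\ \ge\ \tfrac12s_k(d_k+\tau/5).\tag{12}$$

Together, (11) and (12) give $a_{k+1}\le a_k$ and $s_ka_k\le2(a_k-a_{k+1})b_k$. Therefore

$$s_ka_{k+1}^2\le2a_{k+1}(a_k-a_{k+1})\,b_k\le(a_k^2-a_{k+1}^2)\,b_k.$$

Since $b_{k+1}\le b_k+s_k$, this implies $a_{k+1}^2b_{k+1}\le a_k^2b_k$. Applying (11) at $k=m$, where $d_m<\tau$, we get

$$a_m^3\le\tfrac65\,\tau\,a_m^2b_m\le\tfrac65\,\tau\,a_0^2b_0,$$

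which is (10).

Now let $\Delta_n=\max_j|\langle\varepsilon,\psi_j\rangle_n|$. By (1), each $\langle\varepsilon,\psi_j\rangle_n$ is subgaussian with parameter $\sigma^2/n$, so the Chernoff and union bounds give

$$P(\Delta_n>x)\le2p\exp\{-nx^2/(2\sigma^2)\},\qquad x>0.\tag{13}$$

On the event $\Delta_n\le\tau/5$, the vector $\beta^0$ satisfies (9), and (10) and (3) give (5). Under (6), the probability of this event tends to one and the right side of (5) tends to zero. ∎

In the remaining proofs $\delta_n=o(\tau_n)$, so (13) shows that $\Delta_n/\tau_n\to0$ in probability.

**Proof of Theorem 2.** Let $\psi_1,\dots,\psi_{n-1}$ be a basis of the centered vectors in $\mathbb R^n$ that is orthonormal for $\langle\cdot,\cdot\rangle_n$. Let any further columns be copies of these. Then (1) holds.

Set $q=\lceil4\gamma/\tau^2\rceil$. By (4), $\tau\to0$ and $\tau^{-2}\le\eta_n^{-1}=o(\sqrt n)$, so $q\le n-1$ for large $n$. Take $\beta^0_j=\tau/2$ for $j\le q$ and $\beta_j^0=0$ otherwise. Then

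$$\|X\beta^0\|_n^2=q\tau^2/4\to\gamma,\qquad\tau\|\beta^0\|_1=q\tau^2/2\to2\gamma.$$

The first limit gives (3). The second gives (2), because $\delta_n=o(\tau)$.

With probability tending to one, $d_0\le\tau/2+\Delta_n<\tau$. By (8), FIRST then returns $\hat\beta=0$, and its prediction error is $\|X\beta^0\|_n^2$. ∎

**Proof of Theorem 3.** Let $\beta^*$ minimize the deterministic, continuous and coercive function

$$F(\beta)=\|X(\beta-\beta^0)\|_n^2+\tau\|\beta\|_1/5.$$

The minimum is a form of the $K$-functional used for greedy algorithms by Barron *et al.* (2008), and $\beta^*$ is the familiar noiseless LASSO solution. Condition (7) is equivalent to $F(\beta^*)\to0$.

Suppose that (7) holds. Rescaling the parameters replaces $\tau$ by $c\tau$ and preserves (7), so we may take $c=1$. Optimality of $\beta^*$ in coordinate $j$ gives $|\langle X(\beta^0-\beta^*),\psi_j\rangle_n|\le\tau/10$. Thus $\beta^*$ satisfies (9) whenever $\Delta_n\le\tau/10$. Since $F(\beta^*)\to0$, both $\tau\|\beta^*\|_1$ and $\|X(\beta^*-\beta^0)\|_n$ tend to zero, and $\|X\beta^*\|_n$ is bounded by (3). Consistency follows from (10) with $\beta=\beta^*$ and the triangle inequality.

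Conversely, fix $c$ and run FIRST with parameters $(c\lambda_n,c^2\eta_n)$. On the event $\Delta_n\le c\tau/5$, inequality (12) applies with $\beta=\beta^0$ and $c\tau$ in place of $\tau$, and gives $c\tau s_k\le2(a_k-a_{k+1})$. Summing over $k<m$ yields $c\tau\|\hat\beta\|_1\le2a_0\le2C$. Hence, with probability tending to one,

$$F(\beta^*)\le F(\hat\beta)\le\|X(\hat\beta-\beta^0)\|_n^2+\frac{2C}{5c}.$$

The left side is deterministic, so consistency implies $\limsup_nF(\beta^*)\le2C/(5c)$. Letting $c\to\infty$ proves (7). ∎

**Remark 1.** Two steps of the argument of Luo and Ghosal (2015) fail. The first is the claim that the stopping time tends to infinity. The correlations at a fixed stage depend on $n$ and may be below $\tau_n$, as in Theorem 2. The second is their display (9). For nonnegative $x_k$ with $x_k\le x_{k-1}(1-cx_{k-1})$ and $x_0\le\|\beta^0\|_1^{-2}$, the valid conclusion is $x_m\le(\|\beta^0\|_1^2+cm)^{-1}$. They use $\|\beta^0\|_1^{-2}(1+cm)^{-1}$ instead, which wrongly removes $\|\beta^0\|_1$ from the approximation error.

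**Remark 2.** The definition of FIRST in that paper writes the stopping rule without the factor $1/n$. Reading the rule literally replaces $\eta_n$ by $\eta_n/n$ in (iii), and the printed assertion is still false. Take the orthonormal design above with $p=n-1$, standard normal errors, $\beta^0=0$, $\lambda_n=1/n$, and any $\eta_n$ satisfying (4). Let $\Pi$ be the orthogonal projection onto the centered vectors. By (8),

$$\|\Pi\varepsilon-X\hat\beta\|_n^2=\sum_j\langle r_m,\psi_j\rangle_n^2\le\eta_n+n\lambda_n^2/4\to0.$$

Since $n\|\Pi\varepsilon\|_n^2$ has the $\chi^2_{n-1}$ distribution, the prediction error $\|X\hat\beta\|_n^2$ tends to $1$ in probability.
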